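# Stein's isotonized covariance estimator in high dimensions: operator norm limits and risk in Gaussian spiked models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Stein's covariance estimator applies an isotonizing algorithm to an unstable formula for the eigenvalues. We determine what the algorithm does when the ratio of the dimension $p$ to the sample size tends to a limit in $(0,1)$. If the sample spectrum has a Marchenko–Pastur limit, with limiting population spectrum compactly supported in $(0,\infty)$, then the estimator matches the oracle nonlinear shrinkage estimator with a relative error that vanishes in operator norm. Outlying eigenvalues are covered and normality is not needed. For normal data whose covariance matrix is a multiple of the identity plus a matrix of bounded rank, the unnormalized entropy risk exceeds that of the best orthogonally invariant estimator by $O(p^{-2/3})$, uniformly in the spikes. No estimator attains a smaller order uniformly, even with one spike. At the identity we find the leading term of the risk, whose constant is a functional of the Airy point process.

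*Some key words*: Airy point process; Covariance estimation; Isotonic regression; Nonlinear shrinkage; Spiked model; Stein's estimator.

## 1. INTRODUCTION

Many multivariate procedures need an estimate of a $p\times p$ covariance matrix from a sample whose size $n$ is comparable to $p$. The sample eigenvalues are then much more dispersed than the population eigenvalues. Stein (1975, 1986) corrected them by minimizing part of an unbiased estimator of the entropy risk. His formula becomes singular when two sample eigenvalues approach each other, so he followed it with an algorithm that pools neighbouring values until they are positive and ordered. The resulting estimator has no tuning parameters and performs well in simulations (Lin & Perlman, 1985), and isotonization remains in use (Xie & Johnstone, 2026).

Rajaratnam & Vincenzi (2016) and Naul et al. (2016) found that much of the gain is due to the algorithm. The former analysed the unbiased estimator of risk for $p\le4$, and at special configurations for general $p$, and named operator norm loss in high dimensions as a topic for further work. Meanwhile, random matrix theory has identified two targets for eigenvalue shrinkage. For a general population spectrum, Ledoit & Wolf (2018), building on Ledoit & Péché (2011), derived the function that minimizes the limit of the loss divided by $p$, and noted its resemblance to Stein's formula. They estimate it by inverting the Marchenko–Pastur equation or by smoothing (Ledoit & Wolf, 2022); Lin & Pan (2024) give entrywise rates for smoothed estimators under regularity conditions. Dividing the loss by $p$ hides any fixed number of bounded spikes. For spiked models, Donoho et al. (2018) found the shrinker that is optimal for the unnormalized loss, using the knowledge that the model is spiked.

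We show that Stein's estimator, unmodified, reaches both targets when $p/n\to\gamma\in(0,1)$. The starting point is a deterministic inequality that holds wherever the algorithm stops pooling. It confines every shrinkage factor between the Marchenko–Pastur edges. It also converts weak convergence of the sample spectrum into uniform convergence of the estimated eigenvalues. For Gaussian models with a bounded number of spikes, a finer analysis shows that the excess risk is $O(p^{-2/3})$ and that this order is minimax. At the identity we obtain the risk to first order.

## 2. PRELIMINARIES

Let $n\ge p$ and $S=\sum_{i=1}^nX_iX_i^{\rm T}=H\,{\rm diag}(l_1,\dots,l_p)H^{\rm T}$. We assume that $l_1>\dots>l_p>0$, as holds almost surely when the data have a density. An orthogonally invariant estimator has the form $H\,{\rm diag}\{\varphi_j(l)\}H^{\rm T}$. Stein's raw estimator takes $\varphi_j=l_j/\alpha_j$, where
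$$\alpha_j=n-p+1+2l_j\sum_{i\ne j}\frac1{l_j-l_i}=n+\sum_{i\ne j}\frac{l_j+l_i}{l_j-l_i}.$$

For a group $A$ of consecutive indices, let $l_A$ and $\alpha_A$ denote sums over $A$. The isotonizing algorithm (Lin & Perlman, 1985) starts from singletons. It first merges any group with $\alpha_A\le0$ into the preceding group, until none is left. It then merges adjacent groups whose values $l_A/\alpha_A$ are in increasing order, until none are left. We write $\hat\varphi_j$ for the value of the final group containing $j$, and $\hat\Sigma=H\,{\rm diag}(\hat\varphi_j)H^{\rm T}$.

The risk $R$ is computed for independent $X_i\sim N_p(0,\Sigma)$ under the loss
$$L_1(\tilde\Sigma,\Sigma)={\rm tr}(\tilde\Sigma\Sigma^{-1})-\log\det(\tilde\Sigma\Sigma^{-1})-p .$$
Let $H_j$ be the $j$th column of $H$ and $\theta_j^{\rm or}=E_\Sigma(H_j^{\rm T}\Sigma^{-1}H_j\mid l)$. Conditioning on $l$ shows that the best orthogonally invariant estimator at $\Sigma$ has eigenvalues $1/\theta_j^{\rm or}$. It depends on the population spectrum. If $R^{\rm or}(\Sigma)$ is its risk, then
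$$R(\hat\Sigma,\Sigma)-R^{\rm or}(\Sigma)=E\sum_j\rho(\theta_j^{\rm or}\hat\varphi_j),\qquad \rho(x)=x-1-\log x. \tag{1}$$

The variables $t_j=\log l_j$ have density $f\propto\mathcal I(l)\prod_jl_j^{(n-p+1)/2}\prod_{i<j}(l_i-l_j)$, where $\mathcal I(l)$ is the average of $\exp\{-{\rm tr}(\Sigma^{-1}S)/2\}$ over Haar distributed $H$. Hence
$$\theta_j^{\rm or}=-2\,\partial\log\mathcal I/\partial l_j,\qquad 2\,\partial\log f/\partial t_j=\alpha_j-l_j\theta_j^{\rm or}. \tag{2}$$
This is a form of the identity of Stein (1986) and Haff (1991). Since $f$ vanishes when two eigenvalues meet, integration by parts with (2) produces no boundary terms.

Throughout, $\lambda_\pm=(\sqrt n\pm\sqrt p)^2$, $j_*=\min(j,p+1-j)$, and $\|\cdot\|$ is the operator norm. Limits are taken as $p\to\infty$ with $p/n\to\gamma\in(0,1)$. All proofs are in the Supplementary Material that follows § 6.

## 3. THE ISOTONIZING ALGORITHM: BASIC PROPERTIES

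Call $k$ a knot if $k\in\{0,p\}$ or $\hat\varphi_k>\hat\varphi_{k+1}$, and call the indices between consecutive knots a block. The first lemma identifies the algorithm with a weighted isotonic regression.

**LEMMA 1.** *The sums $T_k=\sum_{i\le k}(\alpha_i-l_i/\hat\varphi_i)$ are nonnegative and vanish at every knot. Moreover,*
$$\frac1{\hat\varphi_j}=\max_{0\le a<j}\ \min_{b\ge j}\frac{\alpha_{(a,b]}}{l_{(a,b]}}=\min_{b\ge j}\ \max_{0\le a<j}\frac{\alpha_{(a,b]}}{l_{(a,b]}}. \tag{3}$$

The next lemma depends on the special form of the $\alpha_j$. Put $l_0=\infty$ and $l_{p+1}=0$.

**LEMMA 2.** *Let $k$ be a knot, with $k<p$ if $n=p$. Let $\theta$ be either of $1/\hat\varphi_k$ and $1/\hat\varphi_{k+1}$ that is defined. There is an $x\in(l_{k+1},l_k)$ such that*
$$\sum_{i=1}^p\frac{x\,l_i\,(1/\hat\varphi_i-\theta)}{x-l_i}<\frac14(\lambda_+-\theta x)(\theta x-\lambda_-), \tag{4}$$
*and every term on the left is nonnegative.*

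**THEOREM 1.** *For all $n\ge p$ and every sample with distinct positive eigenvalues,*
$$(\sqrt n-\sqrt p)^2<l_j/\hat\varphi_j<(\sqrt n+\sqrt p)^2\qquad(j=1,\dots,p).$$
*Consequently $\|\hat\Sigma-S/n\|\le3(p/n)^{1/2}\|S/n\|$.*

The raw divisors $\alpha_j$ are unbounded, yet the algorithm returns them to the Marchenko–Pastur interval without any probabilistic assumption. Theorem 4 shows that both endpoints are asymptotically attained. For normal data, the usual bound for $S/n$ (Davidson & Szarek, 2001) gives $E\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|(p/n)^{1/2}$ for all $\Sigma$ and all $n\ge p$, with an absolute constant $C$.

## 4. THE EIGENVALUES OF STEIN'S ISOTONIZED ESTIMATOR

### 4·1. *The case of a general spectrum*

Let $\nu$ be a probability distribution with compact support in $(0,\infty)$. Let $\mu$ be the corresponding Marchenko–Pastur law, scaled to have total mass $\gamma$, and put $G(z)=\int(z-y)^{-1}d\mu(y)$. Thus, for ${\rm Im}\,z>0$,
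$$z=\zeta+\gamma\int\frac{s\zeta}{\zeta-s}\,d\nu(s),\qquad \frac1\zeta=G(z)+\frac{1-\gamma}z. \tag{5}$$
The measure $\mu$ has compact support in $(0,\infty)$ and a continuous density, and $G$ extends continuously to the real axis (Silverstein & Choi, 1995). The oracle shrinkage function of Ledoit & Wolf (2018) is
$$d(x)=\frac{x}{1-\gamma+2x\,{\rm Re}\,G(x)}\qquad(x>0).$$

**THEOREM 2.** *The function $d$ is positive and nondecreasing. For any sequence of samples such that $n^{-1}\sum_j\delta_{l_j/n}\to\mu$ weakly,*
$$\max_{1\le j\le p}\left|\frac{\hat\varphi_j}{d(l_j/n)}-1\right|\to0 .$$
*Equivalently, $\|d(S/n)^{-1/2}\,\hat\Sigma\,d(S/n)^{-1/2}-I\|\to0$.*

The theorem is deterministic. Its hypothesis holds almost surely if $X_i=\Sigma^{1/2}Z_i$, the entries of the $Z_i$ come from an array of independent identically distributed variables with mean zero and variance one, and the spectral distribution of $\Sigma$ tends to $\nu$ (Silverstein, 1995). No higher moments are needed, and $o(p)$ population eigenvalues may be placed anywhere in $(0,\infty)$.

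### 4·2. *The case of a spiked spectrum*

Let $\mathcal S_r$ consist of the positive-definite $\Sigma$ such that ${\rm rank}(\Sigma-\sigma^2I)\le r$ for some $\sigma>0$. The spikes may have any size and may lie on either side of $\sigma^2$. When $\nu$ is the point mass at 1 and $\gamma=p/n$, the function $\eta(x)=d(x/n)$ is given by
$$\frac1{\eta(x)}=\begin{cases}1-x^{-1}\{(x-\lambda_+)(x-\lambda_-)\}^{1/2},&x>\lambda_+,\\ 1,&\lambda_-\le x\le\lambda_+,\\ 1+x^{-1}\{(x-\lambda_+)(x-\lambda_-)\}^{1/2},&x<\lambda_-.\end{cases}$$
For $x\ge\lambda_-$ this is the optimal shrinker of Donoho et al. (2018) for the loss $L_1$; they consider only spikes above $\sigma^2$.

**THEOREM 3.** *Fix $r\ge0$, and let $X_i=\Sigma^{1/2}Z_i$ with $\Sigma\in\mathcal S_r$. For large $p$,*
$$\left|\frac{\hat\varphi_j}{\sigma^2\eta(l_j/\sigma^2)}-1\right|\le\Xi\,p^{-1/3}j_*^{-3/5}\qquad(j=1,\dots,p),$$
*where $\Xi$ is a function of $Z_1,\dots,Z_n$ that does not involve $\Sigma$. If the $Z_i$ are independent standard normal vectors, every moment of $\Xi$ is bounded as $p\to\infty$. If their entries are independent with mean zero, variance one and uniformly bounded moments of each order, then ${\rm pr}(\Xi>p^\epsilon)\to0$ for every $\epsilon>0$.*

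The factors $j_*^{-3/5}$ are square-summable. Hence, for normal data and bounded $\Sigma$, Stein's estimator is within $O_{\rm p}(p^{-1/3})$ of the spiked-model estimator in the unnormalized Frobenius norm, although it uses neither $\sigma$ nor the fact that the model is spiked.

## 5. THE RISK OF STEIN'S ISOTONIZED ESTIMATOR

### 5·1. *The case of $\Sigma=\sigma^2I$*

Let $A_1>A_2>\cdots$ be the Airy point process for real matrices, and put $\omega_\pm=\lambda_\pm^{2/3}(np)^{-1/6}$. For normal data with $\Sigma=I$, each of the sequences $(l_j-\lambda_+)/\omega_+$ and $(\lambda_--l_{p+1-j})/\omega_-$ converges to $(A_j)$ in finite-dimensional distributions (Soshnikov, 2002; Feldheim & Sodin, 2010). Define
$$Y_i=\lim_{J\to\infty}\Big\{\Big(\frac{12J}{\pi^2}\Big)^{1/3}-\sum_{j\le J,\,j\ne i}\frac1{A_i-A_j}\Big\},\qquad U_j=\min_{0\le a<j}\ \sup_{b\ge j}\frac{(Y_{a+1}+\dots+Y_b)_+}{b-a}.$$
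The $Y_i$ describe Stein's raw estimator at an edge, and the $U_j$ are their isotonized version.

**THEOREM 4.** *The limits $Y_i$ exist almost surely, and $\mathcal C=E\sum_jU_j^2$ satisfies $0<\mathcal C<\infty$. For normal data with $\Sigma=\sigma^2I$, each of the sequences $\omega_+(\hat\varphi_j/\sigma^2-1)/2$ and $\omega_-(1-\hat\varphi_{p+1-j}/\sigma^2)/2$ converges to $(U_j)$ in finite-dimensional distributions, and*
$$R(\hat\Sigma,\sigma^2I)\sim2\,\mathcal C\,(np)^{1/3}\big\{(\sqrt n+\sqrt p)^{-8/3}+(\sqrt n-\sqrt p)^{-8/3}\big\}.$$

The risk of the maximum likelihood estimator is of order $p$, so the ratio of the two risks is of order $p^{-5/3}$. Rajaratnam & Vincenzi (2016, Lemma 3) measured the gain from pooling by evaluating the unbiased estimator of risk where all sample eigenvalues coincide. Theorem 4 gives the gain in the risk itself, and shows that the remaining loss comes from the few eigenvalues nearest to each edge.

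### 5·2. *The case of a spiked spectrum*

**THEOREM 5.** *Fix $r\ge1$ and let the data be normal. There is a constant $C$, depending only on $r$ and $\gamma$, such that for large $p$*
$$\sup_{\Sigma\in\mathcal S_r}\{R(\hat\Sigma,\Sigma)-R^{\rm or}(\Sigma)\}\le Cp^{-2/3}.$$
*Conversely, with the infimum taken over all estimators,*
$$\liminf_{p\to\infty}\ p^{2/3}\inf_{\tilde\Sigma}\sup_{\Sigma\in\mathcal S_1}\{R(\tilde\Sigma,\Sigma)-R^{\rm or}(\Sigma)\}>0 .$$

The upper bound needs no separation of the spikes from one another or from the critical value $\sigma^2\{1+(p/n)^{1/2}\}$. The lower bound comes from a single spike within $O(p^{-1/3})$ of that value, and it holds even when $\sigma$ is known.

## 6. DISCUSSION

The isotonizing algorithm does the work of a smoother without needing a bandwidth. The reason is that the instability of Stein's formula is one-sided. A small gap between $l_k$ and $l_{k+1}$ can only increase $\alpha_1+\dots+\alpha_k$, and the algorithm takes a convex minorant of these sums, which discards such excursions. Away from the bulk of the spectrum, where there is little to average, inequality (4) takes over.

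The results have limits. Theorem 2 gives no rate. Theorems 4 and 5 assume normality, and Theorems 3 and 5 assume a bounded number of spikes. Only Theorem 1 covers $p/n\to0$ and $p/n\to1$. We have not evaluated $\mathcal C$, and Theorem 5 establishes optimality of the order but not of the constant.

## SUPPLEMENTARY MATERIAL

### S1. *Proofs for § 3*

*Proof of Lemma 1.* We have
$$\alpha_{(0,k]}=kn+\sum_{i\le k<j}\frac{l_i+l_j}{l_i-l_j}\ge kn, \tag{S1}$$
so the first group always has a positive sum. During the first stage, every proper terminal segment of every group has a nonpositive $\alpha$-sum. At the end of that stage, therefore, each terminal segment of a group $A$ has ratio $\alpha/l$ at most $\alpha_A/l_A$. Equivalently, each initial segment has ratio at least $\alpha_A/l_A$.

The second stage merges $A$ with the next group $A'$ only if $\alpha_A/l_A\ge\alpha_{A'}/l_{A'}$. The merged ratio lies between these two, so the property is preserved. This proves the assertions about $T_k$. They are the optimality conditions for the isotonic regression of $\alpha_j/l_j$ with weights $l_j$, and (3) is the standard formula for that regression (Robertson et al., 1988, Ch. 1). □

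*Proof of Lemma 2.* Put $\chi_i=(x-l_i)^{-1}$ and $m=\sum_i\chi_i$. Since $\chi_i-\chi_j=(l_i-l_j)\chi_i\chi_j$ and $\sum_il_i\chi_i=xm-p$, for real or complex $x$ we have
$$\sum_i(\alpha_i-\theta l_i)\chi_i=xm^2+(n-p-\theta x)m+\theta p-\sum_il_i\chi_i^2. \tag{S2}$$
The function $2xm+n-p-\theta x$ is continuous on $(l_{k+1},l_k)$, positive near the left endpoint and negative near the right one. Choose $x$ to be a zero. Then $x$ times the right side of (S2) is strictly less than $\theta xp-(n-p-\theta x)^2/4$, which equals the right side of (4).

Summation by parts gives
$$\sum_i(\alpha_i-l_i/\hat\varphi_i)\chi_i=\sum_{i<p}T_i(l_i-l_{i+1})\chi_i\chi_{i+1}\ge0,$$
because $\chi_i\chi_{i+1}>0$ for $i\ne k$ and $T_k=0$. Subtracting this from (S2) proves (4). Finally, $1/\hat\varphi_i-\theta$ and $\chi_i$ never have opposite signs. □

*Proof of Theorem 1.* Inequality (4) forces $\lambda_-<\theta x<\lambda_+$. Apply it with $\theta=1/\hat\varphi_j$ at the two knots bounding the block of $j$. One gives a point $x>l_j$ and the other a point $x<l_j$. When $n=p$ the lower bound is trivial. Hence $|\hat\varphi_j-l_j/n|\le3(p/n)^{1/2}\hat\varphi_j$, and $\hat\varphi_j\le\hat\varphi_1\le l_1/n$ by (S1). □

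### S2. *Proof of Theorem 2*

Write $\bar\gamma=1-\gamma$ and $\Theta(z)=2G(z)+\bar\gamma/z=2/\zeta-\bar\gamma/z$, so that $\theta_0=1/d={\rm Re}\,\Theta$ on $(0,\infty)$.

*Step 1: properties of $\theta_0$.* Put $g=\zeta/(\zeta-s)$ and $\langle\cdot\rangle=\gamma\int\cdot\,d\nu(s)$. By (5),
$$z/\zeta=\bar\gamma+\langle g\rangle,\qquad dz/d\zeta=1-\langle(g-1)^2\rangle .$$
Taking imaginary parts in (5) gives $\langle|g-1|^2\rangle<1$, that is, $\langle|g|^2\rangle<\bar\gamma+2{\rm Re}\langle g\rangle$. Therefore
$$|(z/\zeta)^2-\bar\gamma\,dz/d\zeta|=|\langle g\rangle^2+\bar\gamma\langle g^2\rangle|<|\bar\gamma+\langle g\rangle|^2=|z/\zeta|^2 .$$
Thus $v=\bar\gamma(\zeta/z)^2dz/d\zeta$ satisfies $|1-v|<1$, and $z^2\Theta'(z)=\bar\gamma(1-2/v)$ has negative real part. So ${\rm Re}\,\Theta$ decreases along horizontal lines in the variable $-1/z$. By continuity $\theta_0$ is nonincreasing on $(0,\infty)$. It is positive because $x\theta_0(x)\to1+\gamma$ as $x\to\infty$.

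We shall use the identities
$$\int\frac{y\theta_0(y)}{z-y}\,d\mu(y)=zG(z)^2+\bar\gamma G(z), \tag{S3}$$
$$\int_{y>x}y\theta_0\,d\mu=\mu(x,\infty)+\iint_{y>x>y'}\frac{y+y'}{y-y'}\,d\mu\,d\mu. \tag{S4}$$
The first is Cauchy's formula, since the right side vanishes at infinity and has imaginary part $x\theta_0(x){\rm Im}\,G(x)$ on the real axis. For the second, write
$$2y\,{\rm Re}\,\frac1{y+{\rm i}\epsilon-y'}-1=\frac{y^2-y'^2-\epsilon^2}{(y-y')^2+\epsilon^2},$$
integrate over $y>x$ and all $y'$, cancel the antisymmetric part on $y,y'>x$, and let $\epsilon\to0$.

*Step 2: convergence in the bulk.* Put $y_j=l_j/n$ and $\mu_p=n^{-1}\sum_j\delta_{y_j}$. By Theorem 1 there is a nonincreasing function $\theta_p$ on $(0,\infty)$ with $\theta_p(y_j)=1/\hat\varphi_j$ and $\lambda_-\le ny\theta_p(y)\le\lambda_+$. Along a subsequence, $\theta_p$ converges to a nonincreasing $\theta_\infty$ at its continuity points.

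Let $\Gamma_p(x)=T_k/n^2$ for $y_{k+1}<x<y_k$. By (S1),
$$\Gamma_p(x)=\mu_p(x,\infty)+\iint_{y>x>y'}\frac{y+y'}{y-y'}\,d\mu_p\,d\mu_p-\int_{y>x}y\theta_p\,d\mu_p .$$
By (S4), the same expression formed from $\mu$ and $\theta_\infty$ equals $\Gamma(x)=\int_{y>x}y(\theta_0-\theta_\infty)d\mu$. This function is continuous, and it has compact support in $(0,\infty)$ because $T_p=0$.

If $V$ is smooth and $V'$ has compact support in $(0,\infty)$, the kernel $\{V(y)-V(y')\}(y+y')/(y-y')$ is bounded and continuous. Hence $\int V'\Gamma_p\,dx\to\int V'\Gamma\,dx$, which gives $\Gamma\ge0$.

If $\theta_\infty$ is not constant near $x$, there are points $x_p\to x$ lying in gaps at knots, so that $\Gamma_p(x_p)=0$. The double integral has a positive kernel, so Fatou's lemma gives $\Gamma(x)\le0$. Consequently $\int\Gamma\,d\theta_\infty=0$, and
$$\int y(\theta_0-\theta_\infty)^2d\mu=\int\Gamma\,d(\theta_0-\theta_\infty)=\int\Gamma\,d\theta_0\le0 .$$
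So every subsequential limit equals $\theta_0$ almost everywhere under $\mu$.

*Step 3: convergence at knots.* Take any sequence of pairs $(nx,\theta)$ supplied by Lemma 2. We claim that $\theta/\theta_0(x)\to1$. Passing to a subsequence, let $x\to x_0\in[0,\infty]$, $x\theta\to s$ and $x\theta_0(x)\to s_0>0$. Here $s_0=\bar\gamma$ if $x_0=0$, and $s_0=1+\gamma$ if $x_0=\infty$.

Divide (4) by $n^2$ and apply Fatou's lemma and Step 2. This gives
$$\int F\,d\mu\le\gamma s-(s-\bar\gamma)^2/4,\qquad F(y)=\lim\frac{xy\{\theta_0(y)-\theta\}}{x-y}, \tag{S5}$$
where $F\ge0$ almost everywhere under $\mu$.

If $0<x_0<\infty$ and $\mu$ has positive density at $x_0$, then nonnegativity of $F$ on both sides of $x_0$ and continuity of $\theta_0$ give $s=s_0$. In every other case we have
$$\int F\,d\mu=\gamma s-(s-\bar\gamma)^2/4+(s-s_0)^2/4. \tag{S6}$$
Indeed, if $x_0=0$ then $F=s$. If $x_0=\infty$ then $F=y\theta_0$, whose integral is $\gamma$. Otherwise $u=x_0G(x_0)$ is real and $s_0=2u+\bar\gamma$. Taking real parts of (S3) at $x_0+{\rm i}\epsilon$ and using monotone convergence gives $\int F\,d\mu=u^2+(\bar\gamma-s)u+\gamma s$, which is (S6). Comparing (S5) with (S6) proves $s=s_0$, and hence the claim.

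For any $j$, apply the claim with $\theta=1/\hat\varphi_j$ at the two knots bounding its block. The two points $x$ lie on either side of $y_j$, and $\theta_0$ is monotone. Thus $\hat\varphi_j\theta_0(y_j)\to1$ uniformly in $j$. □

### S3. *Rigidity of the null eigenvalues*

From now on $p$ is large. Constants $C$ depend only on $\gamma$, $r$ and, where relevant, the order $q$ of an $L^q$ norm $\|\cdot\|_q$.

Let $\mu_0$ have density $\{(\lambda_+-x)(x-\lambda_-)\}^{1/2}/(2\pi x)$ on $[\lambda_-,\lambda_+]$, so that its mass is $p$. Define $\tau:[0,p]\to[\log\lambda_-,\log\lambda_+]$ by $\mu_0(e^{\tau(s)},\infty)=s$. Then
$$-\tau'(s)\asymp p^{-2/3}\min(s,p-s)^{-1/3},\qquad \tau(0)-\tau(s)\asymp(s/p)^{2/3}. \tag{S7}$$
Let $w_1\ge\dots\ge w_p$ be the eigenvalues of $\sum_iZ_iZ_i^{\rm T}$, and set
$$\Lambda_0=\max_j\ p^{2/3}j_*^{3/10}\,|\log w_j-\tau(j-1/2)| .$$
Under the moment assumptions in Theorem 3, the rigidity theorem of Bloemendal et al. (2014) states that, for each $\epsilon>0$, with probability tending to one, $|w_j-e^{\tau(j-1/2)}|\le p^{1/3+\epsilon}j_*^{-1/3}$ for all $j$. Hence ${\rm pr}(\Lambda_0>p^\epsilon)\to0$ for each $\epsilon>0$. For normal data we need to remove the factor $p^\epsilon$.

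**LEMMA S1.** *For independent standard normal $Z_i$, $\|\Lambda_0\|_q\le C$ for every $q$.*

*Proof. Step 1.* We adapt the moment method of Bourgade et al. (2022). Let $z=x+{\rm i}y$ with $\lambda_-\le x\le\lambda_+$ and $y>0$. Put $\chi_j=(z-w_j)^{-1}$, $m=\sum_j\chi_j$ and
$$P=zm^2+(n-p-z)m+p,\qquad D=2zm+n-p-z .$$
Define $m_0$ and $D_0$ in the same way from $\mu_0$. Then $D_0^2=(z-\lambda_+)(z-\lambda_-)$, $D^2-D_0^2=4zP$ and $\partial P/\partial w_j=D\chi_j^2$. Also ${\rm Im}\,D=-y-2y\sum_jw_j|\chi_j|^2$, so $\sum_jw_j|\chi_j|^2\le|D|/(2y)$.

For $\Pi=P^{q-1}\bar P^q$, equations (2) and (S2) give
$$E(P\Pi)=-E\Big(\Pi\sum_jw_j\chi_j^2\Big)-2E\sum_jw_j\chi_j\frac{\partial\Pi}{\partial w_j}.$$
Since $|\chi_j|\le1/y$,
$$E|P|^{2q}\le y^{-1}E(|P|^{2q-1}|D|)+2q\,y^{-2}E(|P|^{2q-2}|D|^2),$$
and Hölder's inequality yields $\|P\|_{2q}\le C\|D\|_{2q}/y$.

Both $D$ and $D_0$ lie in the lower half-plane, and ${\rm Re}\,D_0^2<0$. Thus $|D+D_0|\ge|D_0|/\sqrt2$, and so $|D-D_0|+|D_0|\le C|D+D_0|$. Writing $\delta=\|D-D_0\|_{2q}$, we obtain
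$$\delta(\delta+|D_0|)\le C|z|\,\|P\|_{2q}\le C|z|(\delta+|D_0|)/y .$$
Therefore
$$\|m-m_0\|_{2q}\le C/y. \tag{S8}$$
The formula for $D_0$ also gives $|{\rm Im}\,m_0|\le C\{(\lambda_+-x+y)/p\}^{1/2}$.

*Step 2.* Feldheim & Sodin (2010) show that, for $0<\epsilon\le1$,
$${\rm pr}(w_1\ge\lambda_++\epsilon n)+{\rm pr}(w_p\le\lambda_--\epsilon n)\le C\exp(-p\epsilon^{3/2}/C). \tag{S9}$$
Together with $E(w_1)\le np$ and $E(1/w_p)\le p/(n-p-1)$, this bounds every moment of
$$\Lambda_1=p^{2/3}\max\{\log(w_1/\lambda_+),\ \log(\lambda_-/w_p),\ 0\}.$$

Let $N(x)$ count the $w_j>x$. If $w_1\le\lambda_++y$, then $N(\lambda_+)\le2y|{\rm Im}\,m(\lambda_++{\rm i}y)|$. For $y=2^kp^{1/3}$ the right side has $L^{2q}$ norm at most $C2^{3k/2}$. Decompose according to the first $k\ge0$ with $w_1\le\lambda_++2^kp^{1/3}$, and use the Cauchy–Schwarz inequality, (S9) and $N\le p$. This gives $\|N(\lambda_+)\|_q\le C$.

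Put $\Psi(z)=\pi^{-1}\sum_j\arg(z-w_j)$. A term-by-term comparison gives Pleijel's inequality
$$|N(x)-\Psi(z)+\pi^{-1}y\,{\rm Re}\,m(z)|\le Cy\,|{\rm Im}\,m(z)| ,$$
and the same holds for $\mu_0$ and its function $\Psi_0$. For $1\le s\le p$, use these inequalities at $z_0=\lambda_++{\rm i}p^{1/3}$ and $z_1=e^{\tau(s)}+{\rm i}(p/s)^{1/3}$. At both points $y|{\rm Im}\,m_0|\le C$.

Join $z_0$ to $z_1$ by two vertical segments and a horizontal segment at height $p^{1/3}s^{2/3}$. Integrating (S8) along this path shows that $\Psi-\Psi_0$ changes by at most $C\log(2s)$ in $L^q$. Hence
$$\|N(e^{\tau(s)})-s\|_q\le C\log(2s). \tag{S10}$$

*Step 3.* For $j\le(p+1)/2$ put $s_j=\mu_0(w_j,\infty)$. Markov's inequality and (S10), applied at $s=j\pm k$ for $k=1,2,\dots$, give $\|s_j-j\|_q\le C\log(2j)$ for every $q$. By (S7),
$$|\log w_j-\tau(j-1/2)|\le Cp^{-2/3}j^{-1/3}(1+|s_j-j|)(1+\Lambda_1).$$
This includes the case $w_j\notin[\lambda_-,\lambda_+]$, where $1+|s_j-j|\ge j$. The same argument from the lower edge handles $j>(p+1)/2$. Thus $E(\Lambda_0^q)\le C\sum_jj_*^{-q/30}\log^q(2j_*)$, which is bounded for $q>30$. □

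### S4. *Proof of Theorem 3*

By scale equivariance take $\sigma=1$. With $Z=(Z_1,\dots,Z_n)$, the matrices $Z^{\rm T}\Sigma Z$ and $Z^{\rm T}Z$ differ by a matrix of rank at most $r$. Hence $l_j\le w_{j-r}$ for $j>r$, and $l_j\ge w_{j+r}$ for $j\le p-r$. With $\Lambda=C(1+\Lambda_0)\ge r+1$, it follows that
$$t_j-\tau(j-\tfrac12)\le\Lambda p^{-2/3}j_*^{-3/10}\quad(j>r),\qquad \tau(j-\tfrac12)-t_j\le\Lambda p^{-2/3}j_*^{-3/10}\quad(j\le p-r). \tag{S11}$$

Below, $X\lesssim Y$ means $X\le C\Lambda^CY$, and $O_\Lambda(Y)$ is a quantity whose absolute value is $\lesssim Y$. Put $c(u)=\coth(u/2)$, so that $\alpha_j=n+\sum_{i\ne j}c(t_j-t_i)$. On $(0,\infty)$ the function $c$ is convex and decreasing, with $2/u\le c(u)\le1+2/u$ and $|c'(u)|\le2/u^2$.

Theorem 3 follows from § S3 and part (i) of the next result, which is deterministic.

**PROPOSITION S1.** *Under* (S11):

(i) *$|\hat\varphi_j/\eta(l_j)-1|\lesssim p^{-1/3}j_*^{-3/5}$ for all $j$;*

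(ii) *if $k$ is a knot with $\min(k,p-k)\le r$, then $Q_k=\sum_{i\le k<j}|c'(t_i-t_j)|\lesssim p^{4/3}$;*

(iii) *if $\Lambda\le p^{1/3}$, then $\rho(\hat\varphi_j)\lesssim p^{-2/3}j_*^{-6/5}$ for $r<j\le p-r$.*

*Proof.* From its definition, $\eta$ is nondecreasing, $\lambda_-\le x/\eta(x)\le\lambda_+$, and
$$|\log\eta(e^t)-\log\eta(e^{t'})|\le C|t-t'|^{1/2}\qquad(|t-t'|\le1). \tag{S12}$$
Theorem 1 and (S1) give $\hat\varphi_j/\eta(l_j)\le C$, and $Q_k\le(p\lambda_+)^2$ at knots. These bounds suffice if $\Lambda>p^{1/3}$, so assume $\Lambda\le p^{1/3}$.

Define
$$h(t)=e^t/\eta(e^t)-n={\rm p.v.}\int_0^pc\{t-\tau(s)\}\,ds .$$
Then $|h|\le Cp$, and $h$ is $Cp$-Lipschitz on $[\tau(p),\tau(0)]$. Identity (S4) becomes
$$\int_0^kh\{\tau(s)\}\,ds=\int_0^k\!\int_k^pc\{\tau(s)-\tau(s')\}\,ds'\,ds. \tag{S13}$$
We shall bound the sums
$$B_k=\sum_{i\le k}\Big\{\frac{l_i}{\eta(l_i)}-\alpha_i\Big\}=\sum_{i\le k}h(t_i)-\sum_{i\le k<j}c(t_i-t_j).$$
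The reflection $t_j\mapsto-t_{p+1-j}$, $\tau(s)\mapsto-\tau(p-s)$, $h(t)\mapsto-h(-t)$ preserves (S7), (S11), (S13) and the bounds on $h$, and it turns $B_k$ into $B_{p-k}-B_p$. Each estimate in Steps 1 and 2 therefore has a counterpart at the lower edge.

*Step 1: the first few indices.* Suppose that $t'\ge\tau(0)$, $|t-t'|\le Mp^{-2/3}$ with $M\ge1$, and $C(\Lambda+M)^{3/2}\le J\le p/2$. For $j>J$ and $s\in(j-1,j]$, both $t-t_j$ and $t'-\tau(s)$ are at least $(j/p)^{2/3}/C$. They differ by $O_\Lambda(Mp^{-2/3})$ unless $j>p-r$, in which case both values of $c$ are bounded. Therefore
$$\sum_{j>J}c(t-t_j)=\int_J^pc\{t'-\tau(s)\}\,ds+O_\Lambda(Mp^{2/3}J^{-1/3}). \tag{S14}$$
The omitted integral over $(0,J)$ is at most $Cp^{2/3}J^{1/3}$.

With $j_0=\lceil C\Lambda^{3/2}\rceil$, (S11) gives $l_j\in(\lambda_-,\lambda_+)$ whenever $j_*\ge j_0$. It also gives $t_{j_0}-t_j\ge p^{-2/3}$ for $j\ge Cj_0$. Hence there is a $k_0\in[j_0,Cj_0]$ with $t_{k_0}-t_{k_0+1}\gtrsim p^{-2/3}$. It follows that $t_{k_0}-t_j\gtrsim(j/p)^{2/3}$ for all $j>k_0$.

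For $i\le k_0$, apply (S14) with $t=t_i$, $t'=\max\{t_i,\tau(0)\}$, $M=C\Lambda$, and a $J>k_0$ of order $\Lambda^{3/2}$. Since $h(t)-h(t')=O_\Lambda(p^{1/3})$, we obtain
$$B_k=-\sum_{i\le k<j\le J}c(t_i-t_j)+O_\Lambda(p^{2/3})\qquad(k\le k_0). \tag{S15}$$

*Step 2: the bulk.* For $k_0<k\le p/2$,
$$B_k-B_{k_0}=\sum_{k_0<i\le k}h(t_i)-\sum_{k_0<i\le k<j}c(t_i-t_j)+\sum_{i\le k_0<j\le k}c(t_i-t_j).$$
The last sum is $\lesssim p^{2/3}k^{1/3}$. The first equals $\int_{k_0}^kh\{\tau(s)\}ds+O_\Lambda(p^{1/3}k^{7/10})$. Using (S13) and (S15), we get
$$B_k\le O_\Lambda(p^{2/3}k^{11/30})+\int_{k_0}^k\!\int_k^p\big[c\{\tau(s)-\tau(s')\}-c(t_{\lceil s\rceil}-t_{\lceil s'\rceil})\big]\,ds'\,ds .$$

On the square $(k-1,k]\times(k,k+1]$ and on the strip $s'>p-r$, discard the negative term. By (S7) these regions contribute at most $Cp^{2/3}k^{1/3}$.

Elsewhere use the convexity bound $c(u)-c(u')\le|c'(u)|\,|u-u'|$, which requires no lower bound on the observed gap $u'$. By (S7) and (S11), the integrand is
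$$\lesssim p^{2/3}\big\{s^{-3/10}+(1+p-s')^{-3/10}\big\}\,s'^{\,2/3}(s'-s)^{-2}.$$
Its integral is $\lesssim p^{2/3}k^{11/30}\log(2k)$ over $s'\le3k/2$, and $\lesssim p^{2/3}k^{11/30}$ over $s'>3k/2$.

Moreover, $\int_0^ph\{\tau(s)\}ds=0$, so (S11) and the bounds on $h$ give $|B_p|\lesssim p^{31/30}$. Combining these estimates with (S15) and their reflections yields
$$B_k\lesssim p^{2/3}k^{2/5},\qquad B_k-B_p\lesssim p^{2/3}(p-k)^{2/5}\qquad(0\le k\le p). \tag{S16}$$

*Step 3: isotonization.* Write $\eta_i=\eta(l_i)$. Then
$$B_k+T_k=\sum_{i\le k}(l_i/\hat\varphi_i)(\hat\varphi_i/\eta_i-1).$$
Let $j$ lie in the block $(a',b']$, and take any $a<j\le b$. We have $\hat\varphi_i/\eta_i\ge\hat\varphi_j/\eta_{a+1}$ on $(a,b']$, and $\hat\varphi_i/\eta_i\le\hat\varphi_j/\eta_b$ on $(a',b]$. Lemma 1 and Theorem 1 therefore give
$$\frac{\hat\varphi_j}{\eta_{a+1}}-1\le\frac{(B_{b'}-B_a)_+}{\lambda_-(b'-a)},\qquad 1-\frac{\hat\varphi_j}{\eta_b}\le\frac{(B_{a'}-B_b)_+}{\lambda_-(b-a')}. \tag{S17}$$

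Let $k_1$, with $p-k_1\lesssim1$, be the counterpart of $k_0$ at the lower edge. Call $k\in[0,k_0]\cup[k_1,p]$ wide if $k\in\{0,k_0,k_1,p\}$ or $t_k-t_{k+1}\ge p^{-2/3}$. By (S15) and its reflection, $|B_k|\lesssim p^{2/3}$ for wide $k\le k_0$, and $|B_k-B_p|\lesssim p^{2/3}$ for wide $k\ge k_1$. Choose $a<j\le b$ to be consecutive wide indices.

If $a\le k_0$, then $b'-a\gtrsim b'$, and (S16) shows that the first bound in (S17) is $\lesssim p^{-1/3}j^{-3/5}$. If $a\ge k_1$, that bound is $\lesssim p^{-1/3}$, and $j_*\lesssim1$. The second bound is treated symmetrically. So both are $\lesssim p^{-1/3}j_*^{-3/5}$.

If $k_0<j\le k_1$, then $\eta_{a+1}=\eta_j=\eta_b=1$. Otherwise $j_*\lesssim1$ and $t_{a+1}-t_b\le Cj_0p^{-2/3}$, so (S12) gives $\eta_{a+1}/\eta_b-1\lesssim p^{-1/3}$. This proves (i).

At a knot $1\le k\le r$ we have $T_k=0$, so (i) gives $|B_k|\lesssim p^{2/3}$. Then (S15) gives $t_k-t_{k+1}\gtrsim p^{-2/3}$. Hence $t_k-t_j\gtrsim(j/p)^{2/3}$ for all $j>k$, and $Q_k\lesssim p^{4/3}$. Reflection completes (ii).

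For $r<j\le p-r$, (S11) and (S12) give $|\eta_j-1|\lesssim p^{-1/3}$, and $\eta_j=1$ if $j_*\ge j_0$. For these $j$, Theorem 1 keeps $\hat\varphi_j$ between two positive constants. So (iii) follows from (i). □

For normal data, the event $\Lambda>p^{1/3}$ has probability smaller than any power of $1/p$. Also $w_p/\lambda_+\le\hat\varphi_j\le w_1/\lambda_-$ for $r<j\le p-r$. The Cauchy–Schwarz inequality therefore gives
$$E\Big\{1(\Lambda>p^{1/3})\sum_{r<j\le p-r}\rho(\hat\varphi_j)\Big\}=o(1/p). \tag{S18}$$

### S5. *Proof of Theorem 4*

Take $\sigma=1$ and $r=0$, and put $\kappa=\omega_+/\lambda_+\asymp p^{-2/3}$. Then $\{t_j-\tau(0)\}/\kappa$ converges to $(A_j)$ in finite-dimensional distributions, and $\{\tau(0)-\tau(s)\}/\kappa\to(3\pi s/2)^{2/3}$. Lemma S1 implies that $\sup_j|A_j+(3\pi j/2)^{2/3}|<\infty$ almost surely. Since $\int_0^J(3\pi s/2)^{-2/3}ds=(12J/\pi^2)^{1/3}$, the limits $Y_i$ exist.

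Fix $i$ and apply (S14) with $t=t_i$ and $t'=\tau(0)$. Because $h\{\tau(0)\}=\lambda_+-n$,
$$l_i-\alpha_i=(l_i-\lambda_+)+\int_0^Jc\{\tau(0)-\tau(s)\}\,ds-\sum_{j\le J,\,j\ne i}c(t_i-t_j)+O_\Lambda(p^{2/3}J^{-1/3}),$$
with constants depending on $i$. This holds on an event whose probability tends to one as $J\to\infty$, uniformly in large $p$. Let $p\to\infty$ and then $J\to\infty$. Since $\kappa c(\kappa u)/2\to1/u$, the variables $\kappa(l_i-\alpha_i)/2$ converge jointly in distribution to the $Y_i$.

By (3),
$$1-1/\hat\varphi_j=\min_{a<j}\max_{b\ge j}\ (l_{(a,b]}-\alpha_{(a,b]})/l_{(a,b]} .$$
When $\Lambda\le p^{1/3}$, we have $l_{(0,b]}-\alpha_{(0,b]}=B_b+O_\Lambda(p^{2/3})$ and $l_{(a,b]}\ge(b-a)n/C$. Multiply the ratios by $\omega_+/2$. For fixed $b$ they converge to $(Y_{a+1}+\dots+Y_b)/(b-a)$. By (S16), the maximum of their positive parts over $b>M$ is $O_{\rm p}(M^{-3/5})$, uniformly in large $p$. The ratio with $b=p$ tends to zero, because $|B_p|\lesssim p^{31/30}$. Letting $M\to\infty$ proves convergence to $(U_j)$ at the upper edge. The lower edge follows by reflection, using the other form of (3).

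The loss equals $\sum_j\rho(\hat\varphi_j)$, and $\rho(x)\sim(x-1)^2/2$ as $x\to1$. Proposition S1(iii), Lemma S1 and (S18) provide uniform integrability and a summable bound. Hence $\mathcal C<\infty$ and $R(\hat\Sigma,I)=\{2\mathcal C+o(1)\}(\omega_+^{-2}+\omega_-^{-2})$.

It remains to show that $\mathcal C>0$. Let $g$ be the logistic distribution function, and put $A=\{t_1-\tau(0)\}/\kappa$. By (2),
$$E\{\kappa(l_1-\alpha_1)_+/2\}\ge E\{\kappa(l_1-\alpha_1)g(A)/2\}=E\{g'(A)\}\to E\{g'(A_1)\}>0 .$$
The variable $\kappa(l_1-\alpha_1)_+$ is uniformly integrable, being $\lesssim1$ when $\Lambda\le p^{1/3}$ and at most $\kappa l_1$ otherwise. Thus $E(U_1)\ge E\{(Y_1)_+\}>0$. □

### S6. *Proof of Theorem 5*

*Upper bound.* Take $\sigma=1$. The function $\log\mathcal I$ is symmetric and convex. By (2), $\theta_j^{\rm or}$ is therefore nondecreasing in $j$, and $\partial\theta_j^{\rm or}/\partial t_j\le0$; compare Sheena & Takemura (1992).

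Put $\psi_j=\log\hat\varphi_j$, and let $\bar\psi_j$ be $\psi_j$ truncated to the interval $[\psi_{p-r},\psi_{r+1}]$. Define
$$x_j=\theta_j^{\rm or}\hat\varphi_j,\qquad v_j=\log x_j-\bar\psi_j,\qquad \xi_j=\alpha_j-l_j\theta_j^{\rm or}.$$
The sequences $\psi$ and $\bar\psi$ change only at knots. Summation by parts and Lemma 1 therefore give
$$\sum_j(\alpha_j-l_j/\hat\varphi_j)v_j=\sum_{k<p}T_k\log(\theta_k^{\rm or}/\theta_{k+1}^{\rm or})\le0 .$$
Equivalently, $\sum_j(l_j/\hat\varphi_j)(x_j-1)v_j\le-\sum_j\xi_jv_j$. We also have
$$(x-1)(\log x-\psi)-\rho(x)+\rho(e^\psi)=x\rho(e^\psi/x)\ge0.$$
Theorem 1 now yields
$$\lambda_-\sum_j\rho(x_j)\le\lambda_+\sum_j\rho(e^{\bar\psi_j})-\sum_j\xi_j\log\theta_j^{\rm or}-\sum_j\xi_j(\psi_j-\bar\psi_j). \tag{S19}$$

The first term on the right has expectation $O(p^{1/3})$, by Proposition S1(iii) and (S18). By (2), the second has expectation $2\sum_jE(\partial\log\theta_j^{\rm or}/\partial t_j)\le0$. With $\Delta_k=\psi_k-\psi_{k+1}$, the third equals
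$$-\sum_{k=1}^r\Delta_k\sum_{j\le k}\xi_j+\sum_{k=p-r}^{p-1}\Delta_k\sum_{j>k}\xi_j .$$

By (3), $\Delta_k$ is locally Lipschitz and invariant under a common shift of the $t_j$. By Theorem 1, $0\le\Delta_k\le t_k-t_{k+1}+C$. We may thus integrate by parts. With $\partial_k=\sum_{j\le k}\partial/\partial t_j$, the expectation of the third term is $2\sum_kE(\partial_k\Delta_k)$, summed over the same $2r$ indices.

The derivative vanishes almost everywhere on $\{\Delta_k=0\}$. If $k$ is a knot between blocks $A$ and $A'$, then $\Delta_k=\log(l_A/\alpha_A)-\log(l_{A'}/\alpha_{A'})$, and Theorem 1 gives $\alpha_A,\alpha_{A'}\ge\lambda_-$. Hence, almost everywhere,
$$0\le\partial_k\Delta_k\le1+2Q_k/\lambda_-\lesssim p^{1/3},$$
by Proposition S1(ii). Taking expectations in (S19), dividing by $\lambda_-\asymp p$ and using (1) proves the upper bound. It is uniform because the law of $\Lambda$ does not depend on $\Sigma$.

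*Lower bound. Step 1: reduction to pairs.* Put $\vartheta_u=\sqrt p/(\sqrt n+\sqrt p)+up^{-1/3}$. Let $P_u$ be the law of the data when $\Sigma^{-1}=I-\vartheta_uvv^{\rm T}$ and $v$ is uniform on the unit sphere. Write $\theta_j^u(l)$ for the corresponding $\theta_j^{\rm or}$, and $\mathcal L_u(l)=dP_u/dP_0$.

Under $P_u$ the posterior mean of $\Sigma^{-1}$ is $H\,{\rm diag}(\theta_j^u)H^{\rm T}$. By Hadamard's inequality, the excess risk of any $\tilde\Sigma$, averaged over $v$, is at least $E_u\{\rho(\theta_1^uH_1^{\rm T}\tilde\Sigma H_1)\}$. For $\theta,\theta'\in(0,1]$ and $\varphi>0$,
$$\rho(\theta\varphi)+\rho(\theta'\varphi)\ge\log\frac{(\theta+\theta')^2}{4\theta\theta'}\ge\frac{(\theta-\theta')^2}5 .$$
If the lower bound failed, then along a subsequence we would have, for every fixed $u$,
$$\min(1,\mathcal L_u)\,p^{2/3}(\theta_1^u-\theta_1^0)^2\to0\quad\text{in }P_0\text{-probability}. \tag{S20}$$

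*Step 2: a formula for $\mathcal L_u$ and $\theta_1^u$.* We represent the spherical integral by the density of a quadratic form, as in Kume & Wood (2005). Fix $l$, put $x=l_1+p^{1/3}$, and let $V_j=N_j^2/(x-l_j)$, where the $N_j$ are independent standard normal variables. The density of $\sum_jV_j$ at $\vartheta$ is proportional to
$$\vartheta^{p/2-1}e^{-x\vartheta/2}\,E_v\exp\Big(\vartheta\sum_jl_jv_j^2/2\Big).$$
Given that this sum equals $\vartheta$, the $V_j$ have the posterior law of $\vartheta(H_j^{\rm T}v)^2$. Write
$$W=p^{1/3}\Big(\sum_jV_j-\vartheta_0\Big)=\beta_0+\sum_{j=1}^p\beta_j(N_j^2-1),\qquad\beta_j=\frac{p^{1/3}}{x-l_j},$$
so that $\beta_1=1$. Let $g$ be the density of $W$, and $\tilde g$ its density when $N_1^2$ is replaced by a $\chi_3^2$ variable. Then
$$\mathcal L_u=e^{K(\vartheta_u)-K(\vartheta_0)}\frac{g(u)}{g(0)},\qquad p^{1/3}(1-\theta_1^u)=\frac{\tilde g(u)}{g(u)}, \tag{S21}$$
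where $K(\vartheta)=(n/2)\log(1-\vartheta)+(1-p/2)\log\vartheta+x\vartheta/2$.

*Step 3: compactness.* Under $P_0$ the spike equals $1+(p/n)^{1/2}$, and $(l_1-\lambda_+)/\omega_+$ converges in distribution (Bloemendal & Virág, 2013). Combine this with (S11), Lemma S1, and (S14) for $t=\log x$ and $t'=\tau(0)$, noting that $\sum_jc(\log x-t_j)=2x\sum_j(x-l_j)^{-1}-p$. We find a constant $M$ such that, with $P_0$-probability at least $1/2$,
$$|x-\lambda_+|\le Mp^{1/3},\qquad|\beta_0|\le M,\qquad M^{-1}j^{-2/3}\le\beta_j\le Mj^{-2/3}\quad(1\le j\le p).$$
On this event $K'(\vartheta_0)=(x-\lambda_+)/2+O(1)$, $K''(\vartheta_0)=O(1)$, and $K'''=O(p)$ near $\vartheta_0$. So $K(\vartheta_u)-K(\vartheta_0)$ is bounded for each fixed $u$.

By a diagonal argument, choose points $l$ in these events, along a further subsequence, such that every $\beta_j$ converges and the expression in (S20) tends to zero for all rational $u$. Then $W$ converges in law. Its characteristic functions are dominated by an integrable function, using five of the factors. Hence $g$ and $\tilde g$ converge uniformly to continuous densities $g_\infty$ and $\tilde g_\infty$.

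The limiting coefficients satisfy $\sum_j\beta_j^2<\infty=\sum_j\beta_j$. Thus the limit of $W-N_1^2$ is unbounded below, and $g_\infty>0$ everywhere. By (S21), $\mathcal L_u$ stays bounded away from zero for each $u$. So (S20) forces $\tilde g_\infty/g_\infty$ to be constant on the rationals, whence $\tilde g_\infty=g_\infty$. This is impossible, since their means differ by 2. □
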